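# Towards Efficient Global Optimality in Cooperative MARL with Clocked Sequential Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential transformation of Ye et al. turns a multi-agent MDP into a single-agent MDP, so that an optimal single-agent algorithm becomes an optimal multi-agent one. It passes on only the guarantees that the algorithm already has. In particular, plain softmax policy gradient can need time exponential in the number of states after the transformation. We construct a new transformation that keeps exact optimality and also makes this algorithm efficient. On the transformed problem, unmodified softmax policy gradient and unmodified REINFORCE find an $\varepsilon$-optimal deterministic decentralized policy of every $n$-agent MDP in $|\mathcal A|^n\cdot\mathrm{poly}(n,\log|\mathcal A|,|\mathcal S|,\frac1{1-\gamma},\frac1\varepsilon)$ iterations. No coverage assumption is made, and the factor $|\mathcal A|^n$ is necessary for every sample-based method. The transformed problem is one fixed MDP, and each of its episodes is simulated from a single trajectory of the original environment.

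## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) usually trains decentralized policies by gradient methods, which can stop at poor Nash equilibria. Ye et al. (2022) address this by letting the agents act one after another during training. This turns a multi-agent MDP $\mathcal M$ into a single-agent MDP $\Gamma(\mathcal M)$. Their main theorem (Theorem 4.1) states that if a single-agent algorithm finds optimal policies of MDPs, then running it on $\Gamma(\mathcal M)$ solves $\mathcal M$.

That theorem says nothing about time, and for the basic gradient method the omission matters. With the number of agents fixed, softmax policy gradient on $\Gamma(\mathcal M)$ can take exponentially many iterations in the size of $\mathcal M$ (Section 3). The published remedies that we know of change the algorithm, whereas the purpose of a transformation is to leave the algorithm alone.

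We show that changing the transformation is enough. Our *clocked sequential transformation* $\Gamma_\varepsilon$ uses the same interface to the environment as $\Gamma$, and it also keeps exact optimality. In addition, plain policy gradient and REINFORCE solve every multi-agent MDP through it, in time polynomial in the size of the MDP and nearly linear in the number of joint actions (Theorem 4.1). To our knowledge this is new even for one agent. The main idea is to add states on which gradient ascent acts as a set of timers. The timers cause the rest of the MDP to be explored and then trained in the order of dynamic programming.

## 2 Preliminaries & Related Work

### 2.1 RL Models

A multi-agent MDP (MMDP) is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,s_0,n)$. The sets $\mathcal S$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Transitions $P(\cdot|s,\boldsymbol a)$ and rewards $r(s,\boldsymbol a)\in[0,1]$ depend on the joint action $\boldsymbol a\in\mathcal A^n$, and $\gamma\in[0,1)$. We use the normalized return
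$$J_{\mathcal M}(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,\boldsymbol a_t).$$
A policy is $\varepsilon$-optimal if its return is within $\varepsilon$ of the maximum. A deterministic decentralized policy consists of $n$ maps $\mathcal S\to\mathcal A$, one for each agent.

We write single-agent MDPs in episodic form. The initial state may be random. Each action either leads to another state or ends the episode with a *payoff* in $[0,1]$, and episodes end almost surely under every policy. Discounting is the special case in which each step ends the episode with probability $1-\gamma$ and pays $r$. We write $V(x)$ and $Q(x,a)$ for expected payoffs, $J$ for the expected payoff from the start, and $d(x)$ for the expected number of visits to $x$.

Throughout, $\mathrm{poly}$ denotes a polynomial in $n,\log|\mathcal A|,|\mathcal S|,\frac1{1-\gamma},\frac1\varepsilon$ with absolute coefficients.

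### 2.2 Policy Gradient and Sequential Transformation

Let $\pi_\theta(a|x)\propto e^{\theta(x,a)}$ and start from $\theta=0$. With a constant step size $\eta$, softmax policy gradient (PG) and REINFORCE (Williams, 1992) make the updates
$$\theta\leftarrow\theta+\eta\nabla J(\pi_\theta)\qquad\text{and}\qquad\theta\leftarrow\theta+\eta Z\sum_k\nabla\log\pi_\theta(a_k|x_k),$$
respectively. Here $(x_k,a_k)_k$ is one fresh episode and $Z$ is its payoff.

The states of $\Gamma(\mathcal M)$ are the tuples $(s,a_1,\dots,a_{i-1})$, at which agent $i$ acts. Its return is a constant multiple of $J_{\mathcal M}$, and we absorb the constant into $\eta$.

**Transformations.** The same serialization appears in Bertsekas (2019). Majeed & Hutter (2020) encode actions in binary and show that near-optimality is preserved. Peralez et al. (2025) and Matsunaga et al. (2026) give optimality-preserving serializations designed for decentralized execution. Zhao et al. (2023) obtain a rate $O(\frac n{1-\gamma}\sqrt{\log|\mathcal A|/t})$, up to estimation errors, for a mirror-descent method on sequential policies. That rate relies on the mirror-descent update and does not apply to PG.

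**Gradient methods.** PG converges to a global optimum when the initial distribution has full support (Agarwal et al., 2021). The rate is $O(1/t)$ with a constant that depends on the trajectory (Mei et al., 2020). Robertson et al. (2025) prove that REINFORCE converges on finite-horizon MDPs. However, Li et al. (2021) show that for $\eta<(1-\gamma)^2/5$, PG can need $\eta^{-1}|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations, even from the uniform initial distribution. Faster methods use regularization or preconditioning (Agarwal et al., 2021), exploration bonuses (Agarwal et al., 2020), an outer loop over time steps (Klein et al., 2024), or a different parameterization (Labbi et al., 2026).

## 3 Inefficiency of the Current Transformation: Optimality Without Speed

Two standard arguments show what $\Gamma$ achieves and what any method could hope for. We include them for comparison and do not claim them as new. Both are proved in Appendix A.1.

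The first is a chain example in the style of Kakade & Langford (2002). To *round* a two-action policy means to take the likelier action at each state, with ties going to $0$.

**Proposition 3.1.** *Let $nm\ge4$. There is an $n$-agent MMDP with $|\mathcal A|=2$, $|\mathcal S|=m+3$, $\gamma=1-\frac1{2m}$ and optimal return at least $1/2$, with the following property. On $\Gamma(\mathcal M)$, the first $2^{nm-3}/(\eta nm)$ iterates of PG and their roundings have return at most $1/4$. With probability at least $1/2$, so do the first $2^{nm-2}$ iterates of REINFORCE and their roundings.*

**Proposition 3.2.** *For every algorithm that takes at most $m$ environment steps, there is a one-state MMDP with optimal return $1$ on which its output has return above $1/2$ with probability at most $(m+1)/|\mathcal A|^n$.*

Thus $\Gamma$ can cost about $|\mathcal A|^{n(|\mathcal S|-3)}$ iterations, while the general lower bound is of order $|\mathcal A|^n$. The next section closes this gap up to a factor of $\mathrm{poly}$.

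## 4 A Clocked Transformation Framework for MARL Problems

### 4.1 Clocked Sequential Transformation

**Definition 4.1** (Clocked sequential transformation $\Gamma_\varepsilon$, informal). *The MDP $\Gamma_\varepsilon(\mathcal M)$ contains several copies of $\mathcal M$ in which joint actions are chosen one bit at a time. The main copy pays the rewards of $\mathcal M$. Each other copy pays for reaching one state, and occasionally hands the episode to a later copy when it succeeds. Copies can be entered only through valve states. A valve reads the value of an alarm state, and an alarm reads the value of a pool of clock states.*

The formal version is Definition A.1, which also specifies a distillation map $\mathrm{Dist}$. This map rounds the policy in the main copy and returns a deterministic decentralized policy. The rules defining $\Gamma_\varepsilon$ and $\mathrm{Dist}$ use no knowledge of $P$ or $r$.

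**Theorem 4.1** (The clocked transformation keeps optimality and makes gradient ascent efficient). *Let $\varepsilon,\delta\in(0,1)$. For every MMDP $\mathcal M$, the following hold.*

*(a) $\Gamma_\varepsilon(\mathcal M)$ is a two-action MDP with at most $|\mathcal A|^n\cdot\mathrm{poly}$ states. Its episodes have expected length at most $\mathrm{poly}$. Each is simulated from one trajectory of $\mathcal M$ that starts at $s_0$ and has expected length at most $\mathrm{poly}$. The simulator stores nothing between episodes.*

*(b) If a stationary, possibly stochastic policy $\pi$ is optimal on $\Gamma_\varepsilon(\mathcal M)$, then $\mathrm{Dist}(\pi)$ is exactly optimal on $\mathcal M$.*

*(c) There are a step size $\eta$ and an integer*
$$t^*\le|\mathcal A|^n\cdot\mathrm{poly}\cdot\log(2/\delta),$$
*both independent of $P$ and $r$, such that $\mathrm{Dist}(\pi_{t^*})$ is $\varepsilon$-optimal on $\mathcal M$. Here $\pi_{t^*}$ is iterate $t^*$ of PG or REINFORCE on $\Gamma_\varepsilon(\mathcal M)$. The conclusion is deterministic for PG and holds with probability at least $1-\delta$ for REINFORCE.*

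Part (b) is the guarantee of Ye et al., and part (c) is the improvement. Proposition 3.1 shows that (c) fails for $\Gamma$. Proposition 3.2 shows that the factor $|\mathcal A|^n$ is unavoidable for REINFORCE. Part (a) excludes the trivial solution in which the simulator solves $\mathcal M$ itself and reveals the answer.

### 4.2 T-PG: How Gradient Ascent Schedules Itself

With two actions, a suitable increasing function of the logit tracks the integral of visit frequency times the difference of the two action values (Lemma A.1). The auxiliary states exploit this as follows.

- A **clock** is replicated many times, so it learns slowly and along a known curve.
- An **alarm** compares the clock value with a constant. Its integral falls far below zero and returns at a prescribed time, at which point its policy switches abruptly.
- A **valve** has a tiny preference for staying closed until its alarm switches, and a much larger preference for opening afterwards. Its timing is therefore insensitive to how often it is visited.

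Before its valve opens, a part of a copy receives only logarithmic total update weight. It accumulates few mistakes to undo, and it starts learning only after its successors have been trained.

Sampling noise could still cause errors that double at every decision. Random labels that slightly perturb the action values prevent this (Lemma A.4). The perturbations vanish under an optimal policy, so part (b) remains exact.

Several ingredients come from earlier work. Backward training is due to Bagnell et al. (2003); see also Klein et al. (2024). Exploration through goal-reaching policies follows Misra et al. (2020), and the recursive removal of hard-to-reach states is similar to that of Mhammedi et al. (2023). Li et al. (2021) use replicated states and delayed switching in their lower bound. Smoothing by random perturbation is the idea behind follow-the-perturbed-leader (Kalai & Vempala, 2005). Our contribution is to realize the whole schedule inside one stationary MDP under the unmodified update.

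## 5 Conclusion

A transformation can give a learning algorithm a guarantee that it does not have on its own. The clocked transformation keeps exact optimality and makes plain policy gradient polynomial on all tabular MMDPs. For REINFORCE, its dependence on the number of joint actions is optimal up to logarithmic factors. The other exponents are large (that of $1/\varepsilon$ exceeds one hundred), so this is a complexity result and not a practical method. It does not improve on the sample complexity of algorithms designed for exploration. Smaller exponents and partial observability remain open.

# A Appendix

At a state $x$ with actions $\{0,1\}$, write
$$z=\theta(x,1)-\theta(x,0),\qquad p=\frac1{1+e^{-z}},\qquad\Delta=Q(x,1)-Q(x,0).$$
By the policy gradient theorem, one PG step adds $2\eta\,\partial J/\partial z=2\eta\,d\,p(1-p)\Delta$ to $z$.

## A.1 Inefficiency of the Current Transformation

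*Proof of Proposition 3.1.* The states are $0,\dots,m$, *safe* and *fail*, with $s_0=0$. The states $m$, safe and fail are absorbing, with rewards $1$, $1/4$ and $0$. At $i<m$, the all-ones joint action leads to $i+1$ with reward $0$. At state $0$, every joint action with $a_1=0$ leads to safe with reward $1/4$. All remaining actions lead to fail with reward $0$. The optimal return is $\gamma^m\ge1/2$.

In $\Gamma(\mathcal M)$ the all-ones path has $D=nm$ decisions. Let $p_1$ be the probability of action $1$ at the first, and let $v$ be the product of these probabilities at the others. Then
$$J=(1-p_1)/4+p_1\gamma^mv.$$

A PG step raises each of the other logits by at most $2\eta v$. It therefore raises $\log v$ by at most $2\eta Dv$ and lowers $1/v$ by at most $2\eta D$. Initially $1/v=2^{D-1}$, so $v\le1/4$ for all $t\le2^{D-3}/(\eta D)$. During this time $J\le1/4$ and $p_1\le1/2$, which proves the claim for PG.

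Under REINFORCE, the other logits stay at $0$ until some episode follows the whole path. Until then, each episode does so with probability at most $2^{1-D}$. A union bound finishes the proof. ∎

*Proof of Proposition 3.2.* Give reward $1$ to one uniformly random joint action and $0$ to the rest. Fix the algorithm's randomness and consider its run when all rewards are $0$. It tries at most $m$ joint actions, and its output has return above $1/2$ for at most one choice of rewarded action. For every other choice, the actual run is the same and fails. Averaging proves the claim. ∎

## A.2 Clocked Sequential Transformation

**Two functions.** Let $F(z)=2z+2\sinh z$. Then
$$F'=\frac1{p(1-p)},\qquad|F''|\le F',\qquad2+\frac{|F|}2\le F'\le4+|F|.\tag{1}$$
Since $p\le2/F'$ for $z\le0$, we get, for every $y\ge0$,
$$F\le1-y\ \Longrightarrow\ p\le\frac4{3+y},\qquad\quad F\ge y-1\ \Longrightarrow\ 1-p\le\frac4{3+y}.\tag{2}$$

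Define $\varphi$ by $p=\varphi(F)$, so that $\varphi'=p^2(1-p)^2\le1/16$. On $[0,1]$ we have $1/2\le\varphi\le9/16$, and hence $\varphi'\ge1/17$. The running mean $\Phi(u)=\int_0^1\varphi(uv)\,dv$ therefore satisfies, on $[0,1]$,
$$\Phi(0)=\tfrac12,\qquad\Phi'\ge\tfrac1{34},\qquad\varphi(u)-\Phi(u)\ge\tfrac u{34}.\tag{3}$$

**Copies.** Let $L=\lceil n\log_2|\mathcal A|\rceil$, and fix a surjection $\{0,1\}^L\to\mathcal A^n$ that decodes bit strings as joint actions. Let $H$ be the least integer with $H\ge\frac1{1-\gamma}$ and $HL\gamma^H\le\varepsilon/28$. Set
$$\nu=\frac\varepsilon{8|\mathcal S|H^2L},\qquad\xi=\frac\nu{10HL},\qquad\lambda=\frac{\xi^3}2,\qquad B=\Big\lceil\frac2\xi\Big\rceil.$$
Put $\chi=1-(1-\xi)^L\le(1-\gamma)/10$ and $\gamma'=\gamma/(1-\chi)<1$.

There is an *exploration copy* $(k,y)$ of *level* $k$ for each $1\le k<H$ and $y\in\mathcal S$. There is also a *main copy* of level $H$.

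A *position* in a copy of level $k$ is a triple $(h,s,w)$, where $0\le h<k$, $s\in\mathcal S$, and $w$ is a bit string of length less than $L$. Its *height* is $(k-h)L-|w|\in[1,HL]$. Each position has $B$ *nodes*, with labels $b\in\{\frac1B,\frac2B,\dots,1\}$. Moving to a position means moving to a uniformly random node of it. The value of a position is the average value of its nodes.

A *block* consists of all nodes of one copy that have the same state $s$ and the same height. Number the blocks $1,\dots,N$, taking the copies in order of increasing level and the blocks of each copy in order of increasing height. Then $HL\le N\le|\mathcal S|^2H^2L$.

**Timing parameters.** Set
$$\ell=\frac1{8N},\quad f=\frac{\nu\lambda}{48N^2},\quad\rho=\frac{f\ell}{2000},\quad\alpha=\frac{\rho\ell}{68},\quad\beta=\alpha\ell,\quad\kappa=\alpha\beta\rho,$$
$$\zeta=\kappa^2,\quad R=\lceil2^L\kappa^{-5}\rceil,\quad T=3R,\quad u_j=\tfrac12+4j\ell,\quad c_j=\Phi(u_{j-1}+\ell).$$
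Note that $u_N=1$, $1/\kappa\le\mathrm{poly}$ and $T\le|\mathcal A|^n\cdot\mathrm{poly}$.

**Definition A.1** (Clocked sequential transformation). Every state of $\Gamma_\varepsilon(\mathcal M)$ has actions $\{0,1\}$. "Pay" means end the episode with that payoff. Unassigned probability pays $0$, and random choices are uniform unless stated otherwise.

1. **Clocks.** There are $R$ clocks. At a clock, action $a$ pays $a$.

2. **Alarms.** At alarm $j\in\{1,\dots,N\}$, action $0$ pays $\alpha c_j$. Action $1$ moves to a random clock with probability $\alpha$.

3. **Valves.** At valve $j\in\{1,\dots,N\}$, action $0$ pays $\alpha\beta(c_j+3\rho)$. Action $1$ moves to alarm $j$ with probability $\beta$, and to a random node of block $j$ with probability $\kappa$.

4. **Dispatch.** The chance move $\mathrm{Dispatch}(k,s)$ draws a random $j\in\{1,\dots,N\}$. It moves to valve $j$ if block $j$ has state $s$ and level greater than $k$.

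5. **Nodes.** Suppose action $a$ is taken at the node of $(h,s,w)$ with label $b$. With probability $\xi$ the episode is *diverted*: it then moves to a random clock with probability $ab$, and otherwise pays $1$. If it is not diverted and $|wa|<L$, it moves to $(h,s,wa)$. If it is not diverted and $|wa|=L$, the decoded joint action is played in $\mathcal M$, giving $r$ and $s'$, and the following rules apply.
   - In copy $(k,y)$, move to $(h+1,s',\emptyset)$ if $h+1<k$. If $h+1=k$ and $s'=y$, the copy *succeeds*. A success pays $1$ with probability $1-\lambda$, and otherwise calls $\mathrm{Dispatch}(k,y)$.
   - In the main copy, pay $r$ with probability $1-\gamma'$. Otherwise move to $(h+1,s',\emptyset)$ if $h+1<H$, and to the lock at $s'$ if $h+1=H$.

6. **Locks and tail.** The lock at $s$ has $\lceil2\log_2(1/\lambda)\rceil$ consecutive stages. Each stage has $R$ states, one of which is chosen at random. Action $0$ pays $0$ and action $1$ advances. The last stage leads to position $(s,\emptyset)$ of the *tail*. The tail follows the rules of the main copy, but has no step counter, lock or blocks.

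7. **Start.** With probability $1/3$ each, start at a random clock or a random alarm. With probability $1/3-\kappa$, call $\mathrm{Dispatch}(0,s_0)$. With probability $\kappa$, play random joint actions from $s_0$ for $i\ge0$ steps, where $i$ has probability $2^{-i-1}$, and call $\mathrm{Dispatch}(0,s)$ at the resulting state $s$.

To compute $\mathrm{Dist}(\pi)$ at $s$, begin at position $(0,s,\emptyset)$ of the main copy. Repeatedly append the bit with the larger probability under $\pi$, averaged over labels, with ties going to $0$. After $L$ bits, decode the joint action and give agent $i$ its $i$-th coordinate.

We will use two immediate facts. First, levels increase along an episode, so every state outside the tail is visited at most once. Second, an episode enters some copy with probability at most $\kappa$, because it must do so from the first valve it visits.

## A.3 The Transformation Keeps Optimality

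Let $\widetilde{\mathcal M}$ be the tail with every diversion paying $1$, so that labels play no role. Let $U(s,w)$ and $U(s,w;a)$ be its optimal values and action values.

Over one joint action, $\widetilde{\mathcal M}$ pays $\chi+(1-\gamma-\chi)r$ in expectation and continues with probability $\gamma$. Corresponding policies therefore satisfy
$$J_{\widetilde{\mathcal M}}=\frac{\chi+(1-\gamma-\chi)J_{\mathcal M}}{1-\gamma}.\tag{4}$$
This is an increasing affine map with slope at least $1/2$.

In $\Gamma_\varepsilon(\mathcal M)$, a clock has optimal value $1$, and it is optimal to advance through a lock. Hence the optimal action values at every node of a main-copy position $(h,s,w)$ are $U(s,w;a)$.

*Proof of Theorem 4.1(a) and (b).* Part (a) follows from the definition and the parameter bounds. Whenever the episode is at a node, valve or lock with state $s$, the real environment is also at $s$, so one trajectory suffices. An episode makes at most $H^2L$ decisions in the copies, and its number of joint actions in the tail is geometric.

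For (b), an optimal policy uses only optimal actions at the states it visits with positive probability. At a valve,
$$Q^*(1)\ge\alpha\beta>\alpha\beta(c_j+3\rho)=Q^*(0).$$
The initial random walk can end at any state $s$ reachable in $\mathcal M$. So for such $s$, every node of every main-copy position $(0,s,w)$ is visited with positive probability. Each bit selected by $\mathrm{Dist}$ there maximizes $U(s,w;\cdot)$. The resulting policy is optimal on $\widetilde{\mathcal M}$, and by (4) also on $\mathcal M$. ∎

*Remark (discounted form).* Part (b) also covers algorithms stated for discounted MDPs. Give the states nonnegative integer ranks $\mathrm{rk}$ that increase along every transition, except that completing a joint action in the tail lowers the rank by $L-1$. Choose $\hat\gamma\in(0,1)$ with $\hat\gamma^L\ge\gamma'$. Multiply each transition probability $x\to y$ by $\hat\gamma^{\mathrm{rk}(y)-\mathrm{rk}(x)-1}$, the start probability of $x$ by $\hat\gamma^{\mathrm{rk}(x)}$, and the expected immediate payoffs at $x$ by $\hat\gamma^{-\mathrm{rk}(x)}$. Send the remaining probability to an absorbing state with no reward. The $\hat\gamma$-discounted values are then $\hat\gamma^{-\mathrm{rk}(x)}V(x)$, so every policy keeps its return.

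## A.4 An Integral Form of the Gradient Dynamics

For $u\in[0,1]$, a subscript $u$ refers to iteration $\lfloor uT/(2\eta)\rfloor$. Write $F_u(x)=F(z_u(x))$, so that $F_0=0$, and define
$$\Lambda_x(u,u')=T\int_u^{u'}d_v(x)\,dv.$$
Let $\mathcal X$ be the state set of $\Gamma_\varepsilon(\mathcal M)$. For a sufficiently small absolute constant $c_0>0$, set
$$\eta=\frac{c_0\zeta^2}{\log(|\mathcal X|T/(\zeta\delta))},\qquad t^*=\Big\lfloor\frac T{2\eta}\Big\rfloor.$$
This $t^*$ satisfies the bound in Theorem 4.1(c).

**Lemma A.1.** *For PG, and with probability at least $1-\delta$ for REINFORCE, every state $x$ outside the tail and all $0\le u\le u'\le1$ satisfy*
$$\Big|F_{u'}(x)-F_u(x)-T\int_u^{u'}d_v(x)\Delta_v(x)\,dv\Big|\le\zeta\big(1+|F_u(x)|+\Lambda_x(u,u')\big).\tag{5}$$

*Proof.* In this proof, subscripts count iterations. Let $\omega$ be the change of $z(x)$ in one iteration. For REINFORCE, $\omega=2\eta Z(a-p)$ if $x$ is visited and $a$ is played there, and $\omega=0$ otherwise. For both methods, conditionally on the past,
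$$|\omega|\le2\eta\le1,\qquad\mathbb E\omega=2\eta d\Delta/F',\qquad\mathbb E\omega^2\le4\eta^2d/F'.$$
By (1), the corresponding change $I$ of $F$ satisfies $|I|\le eF'|\omega|$ and $|I-F'\omega|\le\frac e2F'\omega^2$.

Fix $x$, a starting iteration $t_0$, and an integer $0\le i\le\lceil\log_2(1+T)\rceil$. Put
$$K=2^i(1+|F_{t_0}|),\qquad\Lambda_t=2\eta\sum_{t_0\le k<t}d_k.$$
Stop at the first $t$ with $\Lambda_t>K$ or $|F_t|>3K$. Before stopping, $F'\le7K$, so
$$|I|\le40\eta K,\qquad\mathbb EI^2\le210\eta^2Kd,\qquad|\mathbb EI-2\eta d\Delta|\le6\eta^2d.$$
The sum of $d$ over these iterations is at most $K/\eta$. The stopped martingale $\sum(I-\mathbb EI)$ thus has increments at most $80\eta K$ and total conditional variance at most $210\eta K^2$. The total bias is at most $6\eta K\le\zeta K/8$.

Freedman's inequality (1975) states that a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, ever reaches absolute value $y$ with probability at most $2\exp(-y^2/(2v+2by/3))$. Take $y=\zeta K/8$. Except with probability $2\exp(-\zeta^2/(30000\eta))$, we get
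$$\Big|F_t-F_{t_0}-2\eta\sum_{t_0\le k<t}d_k\Delta_k\Big|\le\frac{\zeta K}4$$
up to and including the stopping time.

On this event $|F_t|<3K$ as long as $\Lambda_t\le K$, so the estimate holds whenever $\Lambda_t\le K$. By the choice of $\eta$, a union bound over $x$, $t_0\le t^*$ and $i$ has total probability at most $\delta$. For PG the martingale is zero.

Given $t\le t^*$, take the least $i$ with $\Lambda_t\le K$. Then $K\le2(1+|F_{t_0}|+\Lambda_t)$, which proves (5) with $\zeta/2$ at iteration boundaries. Passing to arbitrary $u,u'$ leaves the values of $F$ unchanged and changes each of the two integral terms by at most $4\eta$. Since $\eta\le\zeta/16$, (5) follows. ∎

From now on we assume (5). The rest of the argument is deterministic.

## A.5 Clocks, Alarms and Valves

Let $C(u)$ be the average of $p_u$ over the clocks, and define
$$Y_j(u)=p_u(\text{alarm }j)\,\big(C(u)-c_j\big).$$
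Alarm $j$ then has value $\alpha(c_j+Y_j(u))$.

**Lemma A.2.** *We have $|C(u)-\varphi(u)|\le\alpha/4$ on $[0,1]$. Moreover, for every $j$,*
$$Y_j\le\rho\ \text{ on }[0,u_{j-1}],\qquad Y_j\ge\tfrac1{200}\ \text{ on }[u_{j-1}+2\ell,1],\qquad\int_0^1\max(-Y_j,0)\le2\rho.$$

*Proof.* The probability of visiting some clock lies between $\frac13$ and $\frac13+\frac23\alpha+\kappa\le\frac13+\alpha$. Each clock therefore has $1\le Td\le1+3\alpha$, and $\Delta=1$. By (5), $|F_u-u|\le3\alpha+3\zeta\le4\alpha$. The first claim follows from $\varphi'\le1/16$.

Alarm $j$ has $\frac1{3N}\le d\le\frac1{3N}+\beta$ and $\Delta=\alpha(C-c_j)$. By (5),
$$F_u=\frac{T\alpha}{3N}\Big(u\big(\Phi(u)-c_j\big)+E_u\Big),\qquad|E_u|\le\frac\alpha4+3N\beta+\frac{6N\zeta}\alpha\le\frac{3\alpha}2.$$
We now apply (3) on four ranges.

- On $[0,\rho]$, we have $C-c_j\le\frac\rho{16}+\frac\alpha4-\frac1{68}<0$. So $-1\le Y_j\le0$.
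- On $[\rho,u_{j-1}]$, we have $u(\Phi(u)-c_j)\le-\rho\ell/34=-2\alpha$. So $F_u\le-T\alpha^2/(6N)\le-\kappa T/\rho$. By (2), $p_u\le\rho$, and thus $|Y_j|\le\rho$.
- On $[u_{j-1},1]$, we have $C-c_j\ge\frac1{68}-\frac\ell{16}-\frac\alpha4>0$. So $Y_j\ge0$.
- On $[u_{j-1}+2\ell,1]$, we have $u(\Phi(u)-c_j)\ge2\alpha$, so $p_u\ge1/2$. Also $C-c_j\ge\frac1{68}-\frac\alpha4\ge\frac1{100}$. So $Y_j\ge\frac1{200}$. ∎

Let $\bar d_j=1$ if block $j$ has state $s_0$, and $\bar d_j=2\kappa$ otherwise. Then $d(\text{valve }j)\le\bar d_j$ under every policy. Indeed, in the second case the episode must have used the initial random walk or already entered a copy. Call valve $j$ *supplied* if $d_u(\text{valve }j)\ge f\bar d_j$ throughout $[u_{j-1},u_j]$.

**Lemma A.3.** *Every valve $j$ satisfies*
$$\kappa T\int_0^{u_{j-1}}d_up_u\,du\le8\log T.$$
*If it is supplied, then $p_u\ge1/2$ for all $u\in[u_j-\ell,1]$.*

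*Proof.* At the valve, $\Delta=\alpha\beta(Y_j-3\rho+\rho\bar V)$, where $\bar V\in[0,1]$ is the average value of block $j$.

On $[0,u_{j-1}]$, Lemma A.2 gives $\Delta\le-\kappa$. With $\Lambda=\Lambda(0,u)$, (5) gives $F_u\le1-\kappa\Lambda/2$. By (2), the quantity to be bounded is at most
$$\kappa\int_0^T\frac{4\,d\Lambda}{3+\kappa\Lambda/2}=8\log(1+\kappa T/6)\le8\log T.$$

Now suppose the valve is supplied and $u\ge u_j-\ell=u_{j-1}+3\ell$. We have $Y_j\ge1/200$ on $[u_{j-1}+2\ell,u_{j-1}+3\ell]$. The negative part of $Y_j$ integrates to at most $2\rho$. So (5) gives
$$F_u\ge T\alpha\beta\bar d_j\Big(\frac{f\ell}{200}-2\rho-3\rho\Big)-2\zeta T=5\kappa\bar d_jT-2\kappa^2T\ge0.\qquad∎$$

## A.6 Values Almost Never Fall

The *drop* of a function $g$ on $[0,1]$ is $\sup_{u\le u'}(g(u)-g(u'))$.

**Lemma A.4.** *At every node of every block, both action values have drop at most $\xi$.*

*Proof.* We first bound the drops at the exits of a copy.

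- The value of a success lies in $[1-\lambda,1]$.
- The function $C$ has drop at most $\alpha/2\le\lambda$, by Lemma A.2.
- A lock state has $\Lambda(0,1)\le\kappa T/R=3\kappa$. By (5), $|F_u|\le1$ and $p_u\le9/16$ there. So the value of entering a lock lies in $[0,\lambda]$.

We show by induction on $i$ that positions of height $i$ have value drop at most $(i+1)\lambda$. At a node of height $i$, each action value is a fixed convex combination of constants, exit values and values of positions of height $i-1$. Its drop is therefore at most
$$m:=i\lambda\le\frac\lambda{10\xi}\le\xi.$$
So the induction also proves the lemma.

Fix $u\le u'$ and a node of such a position. Let $a'$ be an action whose probability rises by $\mu\ge0$ between these times, and let $a$ be the other action. Put $g=Q_u(a)-Q_{u'}(a')$. Then
$$V_u-V_{u'}=\pi_u(a')\big(Q_u(a')-Q_{u'}(a')\big)+\pi_{u'}(a)\big(Q_u(a)-Q_{u'}(a)\big)+\mu g\le m+\mu g.$$
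If $g\le0$, the last term is nonpositive. Two cases remain.

*Case $g\ge3m$.* Throughout $[u,u']$ we have $Q_v(a)-Q_v(a')\ge g-2m\ge\zeta$. By (5), $F$ moves towards $a'$ by at most $\zeta(1+|F_u|)$. Within that distance of $F_u$, (1) gives $\varphi'\le16/(4+|F_u|)^2$. Hence $\mu\le2\zeta$, and so $\mu g\le2\zeta$.

*Case $0<g<3m$.* Here $\mu g\le3m$, and few labels fall in this case. The value $Q(0)$ does not depend on the label $b$, while $Q(1)$ depends on it only through the term $-\xi b(1-C)$. For each of the two choices of $a$, the quantity $g$ is thus affine in $b$, with slope at least $\xi/3$ in absolute value. The fraction of labels in this case is at most $2(9m/\xi+1/B)$.

Averaging over labels, the value of the position falls by at most
$$m+2\zeta+\frac{54m^2}\xi+\frac{6m}B\le m+2\zeta+0.27\lambda+0.3\lambda\le(i+1)\lambda.\qquad∎$$

## A.7 Learning Block by Block

**Lemma A.5.** *Suppose valve $j$ is supplied. Let $x$ be a node of block $j$, and suppose some action $a$ has $Q_u(x,a)\ge q$ throughout $[u_{j-1},1]$. Then $V_u(x)\ge q-2\xi$ throughout $[u_j,1]$.*

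*Proof.* An episode that visits $x$ entered its copy through a valve $j'\ge j$. By Lemma A.3,
$$\Lambda_0:=\Lambda_x(0,u_{j-1})\le8N\log T\le\tfrac12\kappa^{-2}.$$
The last step uses $\log T\le L+2+5\log(1/\kappa)\le1/\kappa$ and $16N\le1/\kappa$.

Block $j$ has at most $B2^L$ nodes. So on $[u_j-\ell,u_j]$, Lemma A.3 gives
$$d(x)\ge\frac{f\bar d_j\kappa}{2B2^L}\ge\frac{f\kappa^2}{B2^L}.$$
Fix $u\ge u_j$ and put $\Lambda=\Lambda_x(0,u)$. Since $T\ge3\cdot2^L\kappa^{-5}$, $B\le3/\xi$ and $\kappa\le\rho^3\le\xi^2f\ell/6$, we obtain
$$\xi\Lambda/2\ge\tfrac12\xi^2f\ell\kappa^{-3}\ge3\kappa^{-2}.$$

Let $a'$ be the other action. If $Q_u(x,a')\ge q-2\xi$, there is nothing to prove. Otherwise Lemma A.4 gives $Q_v(x,a')\le q-\xi$ for all $v\le u$. By (5), with the sign chosen in favor of $a$,
$$\pm F_u(x)\ge\xi(\Lambda-\Lambda_0)-\Lambda_0-\zeta(1+\Lambda)\ge\frac{\xi\Lambda}2-2\Lambda_0-1\ge2\kappa^{-2}-1.$$
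By (2), action $a'$ has probability at most $\xi$. Hence $V_u(x)\ge q-\xi$. ∎

We next identify the states whose valves are supplied. Let $G_0=\{s_0\}$. For $1\le k<H$, obtain $G_k$ from $G_{k-1}$ by adding every $y$ for which some history-dependent policy of $\mathcal M$ achieves
$$\Pr(s_1,\dots,s_{k-1}\in G_{k-1},\ s_k=y)\ge\nu.$$

For a copy of level $k$, let $W$ be the optimal value function of the following finite-horizon modification. Every diversion and every success pays $1$. Reaching a lock, or a position whose state is outside $G_{k-1}$, pays $0$.

**Lemma A.6.** *Let block $j$ have level $k$, height $i$ and state $s\in G_{k-1}$. Then valve $j$ is supplied, and every node $x$ of the block satisfies*
$$V_u(x)\ge W(x)-(3i+1)\xi\qquad\text{for }u\in[u_j,1].$$

*Proof.* We use induction on $j$.

*The valve is supplied.* If $s=s_0$, the initial dispatch gives $d(\text{valve }j)\ge1/(6N)\ge f$.

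Otherwise $s\in G_{k'}\setminus G_{k'-1}$ for some $1\le k'<k$. The position $(0,s_0,\emptyset)$ of copy $(k',s)$ forms an earlier block, and $W\ge\nu$ there. By induction, its value is at least $\nu-4HL\xi$ for $u\ge u_{j-1}$. By Lemma A.3, its valve takes action $1$ with probability at least $1/2$ at those times.

A positive payoff from this position requires a success or a diversion in the copy. A diversion has probability at most $HL\xi$, so a success has probability at least $\nu-5HL\xi=\nu/2$. Following the route from the start through this copy to valve $j$,
$$d_u(\text{valve }j)\ge\frac1{6N}\cdot\frac12\cdot\kappa\cdot\frac\nu2\cdot\lambda\cdot\frac1N=2\kappa f=f\bar d_j.$$

*The value bound.* Let $a$ attain $W(x)$, and let $u\ge u_{j-1}$. We compare each outcome of $a$ with its value in the modified problem.

- Diversions lose at most $\xi$ in expectation.
- Successor positions with state in $G_{k-1}$ lie in earlier blocks, and lose at most $(3i-2)\xi$.
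- A success loses at most $\lambda\le(3i-2)\xi$.
- All other outcomes lose nothing.

Thus $Q_u(x,a)\ge W(x)-(3i-1)\xi$, and Lemma A.5 completes the induction. ∎

## A.8 Optimality of T-PG

*Proof of Theorem 4.1(c).* Assume the event of Lemma A.1 and take $u=1$, which is iteration $t^*$. Let $X(s,w)$ be the largest probability, over policies of $\widetilde{\mathcal M}$ started at $(s,w)$, of ever being at a state outside $G_{H-1}$. In particular, $X(s,w)=1$ if $s\notin G_{H-1}$.

A trajectory from $s_0$ that leaves $G_{H-1}$ before step $H$ has a first step $k<H$ with $s_k\notin G_k$. For each $k$ and each value of $s_k$, this has probability less than $\nu$. Surviving to step $H$ has probability $\gamma^H$. Therefore
$$X(s_0,\emptyset)\le(H-1)|\mathcal S|\nu+\gamma^H.\tag{6}$$

Follow an optimal policy of $\widetilde{\mathcal M}$ in the modified main copy, starting at $(0,s,w)$. Its payoff changes only if it leaves $G_{H-1}$ or reaches a lock. The latter has probability at most $\gamma'\gamma^{H-1}\le2\gamma^H$. So
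$$U(s,w)\le W(0,s,w)+X(s,w)+2\gamma^H.$$
Since $(3HL+1)\xi\le\nu/2$, Lemma A.6 gives
$$U(s,w)-V(0,s,w)\le X(s,w)+2\gamma^H+\nu/2.\tag{7}$$
For $s\notin G_{H-1}$ this holds trivially.

Let $\bar\pi$ be the policy at $(0,s,w)$ averaged over labels. Then $V(0,s,w)\le\sum_a\bar\pi(a)U(s,w;a)$. The bit $\hat a$ chosen by $\mathrm{Dist}$ has $\bar\pi(\hat a)\ge1/2$. Its gap $U(s,w)-U(s,w;\hat a)$ is therefore at most twice the right side of (7).

Now run the distilled policy in $\widetilde{\mathcal M}$ from $(s_0,\emptyset)$. By telescoping, its suboptimality is at most the expected sum of its first $HL$ gaps, plus $\gamma^H$. Along this run, $X$ (set to $0$ after termination) is a supermartingale, because it is a maximal hitting probability. By (6) and (7), the suboptimality is at most
$$2HL\Big((H-1)|\mathcal S|\nu+3\gamma^H+\frac\nu2\Big)+\gamma^H\le2H^2L|\mathcal S|\nu+7HL\gamma^H\le\frac\varepsilon2.$$
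By (4), $\mathrm{Dist}(\pi_{t^*})$ is $\varepsilon$-optimal on $\mathcal M$. ∎
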